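\documentclass{elsarticle}

\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\hx}{\mathbf{x}}
\newcommand{\hu}{\mathbf{u}}
\newcommand{\hw}{\mathbf{w}}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{property}{Property}

\begin{document}

\begin{frontmatter}

\title{A counting argument to certify feasibility in cascaded scenario-based control with convex constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Deori, Garatti and Prandini handle infeasible probabilistic constraints in stochastic control through a cascade of two scenario programs with convex constraints and strictly convex costs. They show that, for independent scenarios, the solution of the cascade obeys the same binomial feasibility bound as the solution of a single convex program. Their proof is a reduction to a theorem of Campi and Garatti, which carries most of the difficulty. We give a short direct proof that uses no result from scenario theory. By Helly's theorem and an induction, the subsets of a finite pool of scenarios are partitioned into intervals on which the solution is constant. A polynomial identity counts these intervals, and the law of large numbers gives the bound. Non-degeneracy and strict feasibility are not required. A small degenerate example illustrates the count.
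\end{abstract}

\end{frontmatter}

\section{Introduction}

This paper is concerned with the feasibility guarantee obtained in \cite{DGP2016} for the finite-horizon control of the linear system
\[
x_{t+1}=Ax_t+Bu_t+B_ww_t, \qquad t=0,\dots,M-1,
\]
where $x_0$ is given and the disturbance sequence $\hw=(w_0,\dots,w_{M-1})$ has an arbitrary distribution $\mathbb{P}$. The input is generated by the policy
\[
u_t=\gamma_t+\sum_{\tau=0}^{t-1}\theta_{t,\tau}w_\tau ,
\]
whose free parameters $\gamma_t,\theta_{t,\tau}$ form a vector $\lambda$. For fixed $\hw$, the input sequence $\hu(\hw,\lambda)$ and the state sequence $\hx(\hw,\lambda)$ are affine in $\lambda$.

One would like to minimize a strictly convex cost $J(\lambda)$ while the convex constraints $f(\hu)\le 0$ and $g(\hx,\hu)\le 0$ hold with probability at least $1-\epsilon$. As this may be impossible, Deori, Garatti and Prandini weaken the second constraint to $g(\hx,\hu)\le h$, with $h\ge 0$. They first minimize a strictly convex penalty $L(h)$ and then minimize $J(\lambda)$, imposing the constraints on $N$ independent samples of $\hw$ in both steps. Their main theorem says how large $N$ should be for the resulting pair $(\lambda,h)$ to satisfy the relaxed probabilistic constraint with a prescribed confidence.

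The proof in \cite{DGP2016} approximates the cascade by a sequence of single programs, each minimizing a weighted sum of $L$ and $J$. It applies the theorem of Campi and Garatti \cite{CG2008} to their epigraphic forms, removes the extra dimension by the support rank result of \cite{SFM2013}, and shows that the approximate solutions converge. The theorem of \cite{CG2008} has itself a long proof. A moment problem settles the fully supported case, and the general case is reached by replacing solutions with small balls, randomly perturbing the constraints, and letting both modifications vanish.

The objective of this paper is to replace this whole chain, the cited theorems included, with two elementary properties of finite families of sets. The argument works on the cascade itself, so no convergence of optimizers has to be established.

\subsection{Paper structure}

Earlier work is discussed in Section \ref{sec:bib}, and notation is fixed in Section \ref{sec:notation}. Section \ref{sec:scenario} recalls the cascade and states the theorem. The complete proof is in Section \ref{sec:proof}, and Section \ref{sec:example} works out an example.

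\subsection{Bibliographical remarks}\label{sec:bib}

Helly's theorem was used in \cite{CC2005} to show that a convex scenario program in $d$ variables has at most $d$ support constraints. The binomial bound is due to \cite{CG2008}. According to \cite[Section 1.2]{Cal2026b}, Zhang and Yang have extended it to convex programs with a unique optimizer whose feasible set may have empty interior. We know their work only through that account and cannot compare proofs. As reported, their result concerns a single program and not a cascade.

Short proofs are available for \emph{non-degenerate} problems, in which every sample has just one minimal subsample giving the same solution; see \cite[Corollary 4.6]{Cal2026a} for a recent one. The counting half of our proof, Property \ref{pr:count}, is a rewording of known ideas for that case. The count goes back to Clarkson \cite{Cla1993} and to G\"artner and Welzl \cite{GW2001}. Padding a support set according to an ordering of the constraints appears in \cite{GW2001,Cal2010}, and the link between non-degeneracy and partitions into intervals appears in \cite{BG2011}. Passing from a finite pool to independent samples by a limit is also done in \cite{Cal2026b}.

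The theorem of \cite{DGP2016}, however, covers degenerate problems, and this is a real obstacle. For abstract optimization problems, degeneracy cannot always be removed without raising the dimension \cite{MS2007}, and the binomial bound can fail even though $d$ samples always determine the solution \cite[eq.~(3)]{Cal2026b}. Convexity must therefore be used for more than bounding the number of support constraints.

Our contribution is Property \ref{pr:partition}, which shows that convexity provides a suitable partition into intervals even for degenerate problems. We are not aware of an earlier statement of it. Its proof is modelled on Wegner's collapsing of nerves \cite{Weg1975}. Wegner shrinks convex sets so that intersections disappear one interval at a time, whereas we enlarge them so that intersections appear one interval at a time.

\subsection{Compact notation}\label{sec:notation}

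Let $z=(\lambda,h)\in\mathbb{R}^d$. The constraint associated with a realization $\hw$ and the violation probability of $z$ are
\begin{align*}
C(\hw)&=\{(\lambda,h):\ f(\hu(\hw,\lambda))\le 0\ \wedge\ g(\hx(\hw,\lambda),\hu(\hw,\lambda))\le h\},\\
V(z)&=\mathbb{P}\{\hw:\ z\notin C(\hw)\},
\end{align*}
with inequalities read component by component. As in \cite{DGP2016}, the components of $f$ and $g$ are convex, $L$ and $J$ are strictly convex, and all are finite everywhere, hence continuous. Thus each $C(\hw)$ is closed and convex.

We write $[n]=\{1,\dots,n\}$. Given sets $C_i\subseteq\mathbb{R}^d$, we put $C_S=\bigcap_{i\in S}C_i$, with $C_\emptyset=\mathbb{R}^d$. For index sets $R\subseteq T$, the \emph{interval} with root $R$ and top $T$ is
\[
[R,T]=\{S:\ R\subseteq S\subseteq T\}.
\]

\section{Scenario-based cascade}\label{sec:scenario}

Let $\hw^{(1)},\dots,\hw^{(N)}$ be independent with distribution $\mathbb{P}$, and let $C_i=C(\hw^{(i)})$. The cascade of \cite{DGP2016} is
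\begin{subequations}\label{eq:cascade}
\begin{align}
&\min_{\lambda,h}\ L(h) &&\text{subject to: } (\lambda,h)\in C_{[N]},\quad h\ge 0, \label{eq:first}\\
&\min_{\lambda}\ J(\lambda) &&\text{subject to: } (\lambda,h^\star)\in C_{[N]}. \label{eq:second}
\end{align}
\end{subequations}
Here $h^\star$ is the value of $h$ that, by strict convexity of $L$, is shared by all minimizers of \eqref{eq:first}. If both minima are attained, the second at $\lambda^\star$, we call $z^\star=(\lambda^\star,h^\star)$ the solution of the cascade.

Equivalently, $z^\star$ minimizes over $C_{[N]}\cap\{h\ge0\}$ the pair
\[
c(z)=\big(L(h),J(\lambda)\big),
\]
where pairs are compared lexicographically. For $z\ne z'$ and $0<\alpha<1$ we have
\begin{equation}\label{eq:quasi}
c\big(\alpha z+(1-\alpha)z'\big)<\max\{c(z),c(z')\},
\end{equation}
by strict convexity of $L$ if the $h$-components differ, and of $J$ if they agree. Hence the strict sublevel sets of $c$ are convex, and $c$ has at most one minimizer on any convex set.

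\subsection{Feasibility guarantee for the solution of the cascade}

The following is Theorem 1 of \cite{DGP2016}. The existence of $z^\star$ is taken for granted there, and we word the statement so that it need not be assumed.

\begin{theorem}\label{th:main}
Let $f,g,L,J$ be as in Section \ref{sec:notation}, let $d$ be the dimension of $(\lambda,h)$, and let $\epsilon,\beta\in(0,1)$. If
\begin{equation}\label{eq:betaN}
\sum_{i=0}^{d-1}\binom{N}{i}\epsilon^i(1-\epsilon)^{N-i}\le\beta,
\end{equation}
then
\[
\mathbb{P}^N\{z^\star\text{ exists and }V(z^\star)>\epsilon\}\le\beta .
\]
In particular, if \eqref{eq:cascade} has a solution almost surely, then with confidence at least $1-\beta$,
\[
\mathbb{P}\{f(\hu(\hw,\lambda^\star))\le 0\ \wedge\ g(\hx(\hw,\lambda^\star),\hu(\hw,\lambda^\star))\le h^\star\}\ge 1-\epsilon .
\]
\end{theorem}

\emph{Proof:} given in Section \ref{sec:proof}.

\medskip
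Note that $\mathbb{P}$ may have atoms, any number of constraints may be active at $z^\star$, and the feasible set may have empty interior.

\section{Proof of Theorem \ref{th:main}}\label{sec:proof}

The only geometric result we use is Helly's theorem \cite[Theorem 1.3.2]{Mat2002}: if a finite family of convex subsets of $\mathbb{R}^d$ has empty intersection, then so does a subfamily with at most $d+1$ members.

The proof rests on two deterministic properties.

\begin{property}\label{pr:partition}
Let $D$ and $C_i$, $i\in I$, be finitely many convex subsets of $\mathbb{R}^d$ with $C_I\neq\emptyset$. Call $S\subseteq I$ \emph{blocking} if $D\cap C_S=\emptyset$. Then the family of blocking sets can be partitioned into intervals $[R,T]$ with $|R|\le d$.
\end{property}

\begin{property}\label{pr:count}
Let $1\le d\le N\le n$ and $0\le k\le n$ be integers, and let the family of all subsets of $[n]$ be partitioned into intervals $[R,T]$ with $|R|\le d$. Then the number of $N$-element sets that lie in intervals with $n-|T|\ge k$ is at most
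\begin{equation}\label{eq:count}
\sum_{i=0}^{d-1}\binom{k}{i}\binom{n-k}{N-i}.
\end{equation}
\end{property}

\noindent{\it Proof of Property \ref{pr:partition}}

\medskip
If $D=\emptyset$, take the single interval $[\emptyset,I]$. For $D\ne\emptyset$ we use induction on the number of blocking sets. If there are none, there is nothing to prove. Otherwise, we modify the sets so that exactly one interval ceases to be blocking.

We may assume that $D$ and all $C_i$ are compact. Indeed, mark a point of $C_I$ and a point of $D\cap C_S$ for each non-blocking $S$, including $S=\emptyset$. Replacing each of $D$ and the $C_i$ by the convex hull of the marked points it contains preserves the hypotheses and the blocking sets.

By compactness,
\[
r=\min_{R\text{ blocking}}\ \min_{p\in D}\ \max_{i\in R}\ \dist(p,C_i)
\]
is attained and positive. Fix a minimizing pair $(R,p)$ with $|R|$ as small as possible. No proper subset of $R$ is blocking, since it would be minimizing too. So the family formed by $D$ and the $C_i$, $i\in R$, has empty intersection, but acquires a common point when any member is dropped (when $D$ is dropped, because $C_I\ne\emptyset$). Helly's theorem gives $|R|\le d$.

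Let $U_i=\{y:\dist(y,C_i)<r\}$. These sets are open and convex and, by the definition of $r$, they have the same blocking sets as the $C_i$. Since the distance to $C_i$ is a convex function,
\begin{equation}\label{eq:segment}
p+\alpha(q-p)\in U_i\qquad\text{for all } i\in R,\ q\in U_i,\ 0<\alpha\le1 .
\end{equation}
Hence the sets
\[
C_i'=U_i\cup\{p\}\quad (i\in R),\qquad C_i'=U_i\quad (i\in I\setminus R)
\]
are convex, and they have a common point because $C_i'\supseteq C_i$. Let $T=\{i\in I:p\in C_i'\}$, so that $R\subseteq T$.

As $p$ is the only point added to the $U_i$, a blocking set $S$ ceases to be blocking for the $C_i'$ if and only if $S\subseteq T$. We claim that the blocking subsets of $T$ form the interval $[R,T]$. Every superset of $R$ is blocking. Conversely, let $S\subseteq T$ with $R\not\subseteq S$. Then $S\cap R$ is not blocking, so there is a point $q\in D\cap C_{S\cap R}$. For small $\alpha>0$, the point $p+\alpha(q-p)$ of $D$ lies in $U_i$ for every $i\in S$. This holds by \eqref{eq:segment} if $i\in R$, and otherwise because $U_i$ is open and contains $p$. Thus $S$ is not blocking, and the claim follows.

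The blocking sets for the $C_i$ are therefore the disjoint union of $[R,T]$ and the blocking sets for the $C_i'$. The induction hypothesis applies to the latter. \qed

\bigskip
\noindent{\it Proof of Property \ref{pr:count}}

\medskip
Discard the sets with fewer than $d$ elements. Split what remains of each interval $[R,T]$ by grouping its members $S$ according to the set $F$ of the $d-|R|$ smallest elements of $S\setminus R$. With $\max\emptyset=0$, each group is the interval
\[
\big[\,R\cup F,\ R\cup F\cup\{i\in T:\ i>\max F\}\,\big].
\]
Tops can only shrink, so it suffices to bound the count for the new intervals.

All roots now have exactly $d$ elements. Summing $\xi^{|S|-d}$ over the remaining sets, interval by interval, gives the polynomial identity
\begin{equation}\label{eq:identity}
\sum_{j=d}^{n}\binom{n}{j}\xi^{\,j-d}=\sum_{[R,T]}(1+\xi)^{|T|-d}.
\end{equation}
The powers of $1+\xi$ are linearly independent, so \eqref{eq:identity} determines the number of new intervals with each value of $|T|$. Each of them contains $\binom{|T|-d}{N-d}$ sets of size $N$. Hence the count after splitting is the same whichever partition we start from.

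Start, then, from the partition with the single interval $[\emptyset,[n]]$. A set $S$ whose $d$-th smallest element is $s$ ends up in an interval with $n-|T|=s-d$. If this is at least $k$, then $s>k$, so $S$ has fewer than $d$ elements in $[k]$. The number of such $N$-element sets is \eqref{eq:count}. \qed

\bigskip
We now combine the two properties. Condition \eqref{eq:betaN} forces $N\ge d$, since otherwise its left-hand side equals $1$. We may also assume that $f(\bar\hu)\le0$ for some $\bar\hu$, since otherwise $z^\star$ never exists. Extend the sample to an infinite independent sequence with law $\mathbb{P}^\infty$, and let $C_i=C(\hw^{(i)})$ for all $i$. Fix $n\ge N$ and put $k=\lceil\epsilon n\rceil$.

Consider any realization of $C_1,\dots,C_n$. These sets have a common point with $h\ge0$, given by the open-loop policy $\hu\equiv\bar\hu$ and a large $h$. Take a closed ball that contains this point and the solution of the cascade with constraints $C_i$, $i\in S$, for every $S\subseteq[n]$ for which there is one. Let $Z$ be the part of the ball where $h\ge0$. For every $S\subseteq[n]$, the set $Z\cap C_S$ is nonempty, compact and convex. By continuity of $L$ and $J$ and by \eqref{eq:quasi}, $c$ has a unique minimizer $z_S$ on it. Whenever the cascade for $S$ has a solution, that solution is $z_S$.

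Let $z$ be one of the points $z_S$, and put
\[
I=\{i\in[n]:\ z\in C_i\},\qquad D=\{y\in Z:\ c(y)<c(z)\}.
\]
Then $z\in C_I$, and $D$ is convex by \eqref{eq:quasi}. Moreover, $z_S=z$ if and only if $S$ is a blocking subset of $I$. Applying Property \ref{pr:partition} for each such $z$, we partition all subsets of $[n]$ into intervals $[R,T]$ with $|R|\le d$ and with $z_S\in C_T$ for every $S\in[R,T]$. In particular, $z_S$ violates at most $n-|T|$ of the $n$ constraints.

For an $N$-element set $S\subseteq[n]$, let $E_{n,S}$ be the event that the cascade for $S$ has a solution and that this solution violates at least $k$ of $C_1,\dots,C_n$. By Property \ref{pr:count}, the number of these events that occur never exceeds \eqref{eq:count}. By symmetry they all have the same probability. Since $k/n\to\epsilon$, it follows that
\[
\mathbb{P}^\infty(E_{n,[N]})\le\sum_{i=0}^{d-1}\frac{\binom{k}{i}\binom{n-k}{N-i}}{\binom{n}{N}}
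\ \xrightarrow[n\to\infty]{}\ \sum_{i=0}^{d-1}\binom{N}{i}\epsilon^i(1-\epsilon)^{N-i}\le\beta .
\]

Finally, condition on the first $N$ samples. If $z^\star$ exists, the strong law of large numbers shows that the fraction of $C_1,\dots,C_n$ it violates tends almost surely to $V(z^\star)$. So, when $V(z^\star)>\epsilon$, the event $E_{n,[N]}$ almost surely occurs for all large $n$. Fatou's lemma gives\footnote{Measurability is tacit in \cite{DGP2016} and can be checked as follows. The triples (sample, $z$, $y$) with $z,y$ feasible and $c(y)<c(z)$ form a $\sigma$-compact set. The graph of the solution map is the closed set of feasible pairs (sample, $z$) minus the projection of that set, so it is Borel. A continuous map between Euclidean spaces sends any Borel set on which it is injective to a Borel set \cite[Theorem 15.1]{Kec1995}. Hence the solution map is Borel and has a Borel domain. The function $V$ is Borel by Fubini's theorem.}
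\[
\mathbb{P}^N\{z^\star\text{ exists and }V(z^\star)>\epsilon\}\le\liminf_{n\to\infty}\mathbb{P}^\infty(E_{n,[N]})\le\beta ,
\]
which proves Theorem \ref{th:main}. \qed

\medskip
Once the points $z_S$ were available, we used only the convexity of the constraints and of the strict sublevel sets of $c$. Under the usual measurability assumptions, the same argument therefore proves the bound of \cite{CG2008} for any convex scenario program in $d$ variables that has a unique solution for every finite sample, the empty one included.

\section{Illustrative example}\label{sec:example}

Take $M=1$, $x_1=u_0+w_0$ and $u_0=\lambda\in\mathbb{R}$, with no input constraint and with $g=|x_1|$, $L(h)=h^2$ and $J(\lambda)=\lambda^2$. Then $d=2$ and $C(w)=\{(\lambda,h):|\lambda+w|\le h\}$. Consider the pool of $n=4$ scenarios $w^{(1)}=w^{(2)}=1$ and $w^{(3)}=w^{(4)}=-1$.

The nine index sets that meet both $\{1,2\}$ and $\{3,4\}$ give the solution $(0,1)$. Four of them are minimal, so the problem is degenerate. As Property \ref{pr:partition} guarantees, the nine sets can still be partitioned into intervals with roots of size at most two. Writing $13$ for $\{1,3\}$, and so on, one such partition is
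\[
[13,1234],\qquad [14,124],\qquad [23,234],\qquad [24,24].
\]
The remaining sets with at least two elements form the intervals $[12,12]$ and $[34,34]$, with solutions $(-1,0)$ and $(1,0)$. The six tops have sizes $4,3,3,2,2,2$. These are the sizes that \eqref{eq:identity} prescribes for every pool with $n=4$ and $d=2$, since
\[
6+4\xi+\xi^2=(1+\xi)^2+2(1+\xi)+3 .
\]

\end{document}
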